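# The Exact Pilot Tolerance of Adaptive Log-penalized Least Squares, in Fixed and High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-stage L-PASSO penalizes least squares by $\zeta\sum_j\log(1+|\beta_j|/\tau_j)$, with weights $\tau_j$ supplied by a pilot estimator. Ghosh, Gupta and Ghosh (2026) proved in fixed dimension that it selects consistently with relevant weights as small as $\exp\{-o(1/\zeta)\}$. We determine the region of tolerated weights, with exact constants. A weight $\tau$ acts as an inclusion price $\zeta\log(1+\zeta/\tau^2)$, and recovery requires every group of relevant inputs to cost less than its best replacement. In fixed dimension we obtain necessary and sufficient conditions, up to boundary cases, which weaken all three hypotheses of the earlier theorem. Our main result gives the region for every well-conditioned Gaussian design with bounded signal norm and $\log p=o(n)$. It needs only a finite error variance, and it holds simultaneously over all pilots in the region. It has a matching converse when the penalty on the irrelevant inputs is strongly nonconvex. For $p\gg n$ the region shrinks, because irrelevant inputs can jointly encode the omitted signal at the Gaussian rate–distortion limit. As a consequence, the earlier conditions do not suffice when the support grows.

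## 1. Introduction

The adaptive LASSO (Zou, 2006) divides the penalty on each coefficient by a weight computed from a pilot estimator. It loses a relevant input whenever that weight is too small. Ghosh, Gupta and Ghosh (2026), cited below as GGG, found that the log-sum penalty (Candès, Wakin and Boyd, 2008) is far more forgiving. After doubling the objective, their two-stage L-PASSO is a global minimizer of

$$Q(\beta)=\frac1n\|y-X\beta\|^2+\sum_{j=1}^pP_j(\beta_j),\qquad P_j(t)=2\zeta\log\Big(1+\frac{|t|}{\tau_j}\Big).\tag{1}$$

Let $\underline\tau$ be the smallest relevant weight and $\bar\tau$ the largest irrelevant one. The main result of GGG, their Theorem 6.1, gives selection consistency for fixed $p$ when

$$\text{(i) }\zeta\to0,\ \ \zeta\log(1/\underline\tau)\to0;\qquad\text{(ii) }\bar\tau\to0;\qquad\text{(iii) }\frac{\sqrt n\,\zeta}{\bar\tau+n^{-1/2}}\to\infty.$$

They also show that input $j$ is lost if $\zeta\log(1/\tau_j)\to\infty$. This leaves open the whole scale $\tau_j=e^{-t/\zeta}$, the necessity of (ii) and (iii), and the extent of the tolerance when $p$ grows.

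This paper addresses the three questions through the *price* of a weight,

$$\pi(\tau)=\zeta\log(1+\zeta/\tau^2).\tag{2}$$

The tolerated weights are described by the inequalities $\sum_{j\in D}\pi(\tau_j)<V(D)$, one for each nonempty set $D$ of relevant inputs. Here $V(D)$ is an explicit cost of doing without $D$.

**Contributions.**

1. *Structure (Section 2).* Deterministic inequalities compare (1), in both directions, with subset selection at the prices (2).
2. *Fixed dimension (Section 3).* Each of (i), (ii) and (iii) is replaced by a weaker condition with a converse (Theorem 3.2). Relevant weights of size $e^{-tn}$ become admissible, with the optimal $t$.
3. *Replacement cost (Section 4).* For correlated Gaussian designs we compute, to first order, the best penalized fit that omits a given set of relevant inputs.
4. *High dimensions (Section 5), the main result.* Theorem 5.1 gives the tolerance region, and a converse with the same constants, for $\log p=o(n)$. Proposition 5.4 is a finite-sample companion for deterministic designs.

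**Relation to concave penalty theory.** Zhang and Zhang (2012) study global minimizers through the threshold level of the penalty. Pan, Hou and Zhang (2013) bound that level for the log penalty with a common scale, and derive estimation guarantees. Theorem 7.4 of GGG allows small weights in high dimensions. It is a sufficient condition, and it bounds $\zeta\log(1/\underline\tau)$ by a multiple of $\beta_{\min}^2/s$. None of these results locates the boundary of the tolerated weights.

**Closely related work.** Rognon-Vael, Rossell and Zwiernik (2025) analyze $\ell_0$ penalties that vary across blocks of inputs. Their necessary conditions change one input at a time, and differ from their sufficient conditions by numerical and design-dependent factors. Guo, Zhu and Fan (2020) analyze best subset selection through an identifiability margin, a relative of $R(D,M)$ below.

Our proofs borrow four ideas. The first is the exact continuous relaxation of $\ell_0$ of Soubies, Blanc-Féraud and Aubert (2015). The second is the construction of a stationary point in a box, as in Lv and Fan (2009). The third is the counting of sets through fingerprints (Kleitman and Winston, 1982). The fourth is the greedy encoder with which Venkataramanan, Sarkar and Tatikonda (2014) attain the rate–distortion limit for independent columns.

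**General notation.** The model is $y=X\beta^*+\varepsilon$. The support $S$ of $\beta^*$ has size $s$, and both $S$ and $N=S^c$ are nonempty. Put $\beta_{\min}=\min_S|\beta_j^*|$, $\widehat\Sigma=X^\top X/n$, $\langle a,b\rangle_n=a^\top b/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Write

$$\pi_j=\pi(\tau_j),\qquad\Pi(D)=\sum_{j\in D}\pi_j,\qquad\theta^2=\pi(\bar\tau),\qquad B_D=\|\beta_D^*\|^2.$$

With $\Sigma$ the limiting or population Gram matrix, define for $D\subseteq S$ and $M\subseteq N$

$$R(D,M)=\min\{\Delta^\top\Sigma\Delta:\ \Delta_D=-\beta_D^*,\ \Delta_{N\setminus M}=0\}.\tag{3}$$

This is the population loss from dropping $D$ and admitting $M$. We say that $Q$ *succeeds* if its global minimizer is unique and has the sign vector of $\beta^*$. It *fails* if no global minimizer has support $S$. Minimizers exist by coercivity. "With high probability" means with probability tending to one.

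## 2. The objective and its structure

**Lemma 2.1** (Price)**.** *For $\tau_j>0$ and $t\in\mathbb R$:*

*(a) $2\sqrt{\pi_j}\,|t|-t^2\le P_j(t)\le\pi_j+\min\{\sqrt\zeta\,|t|,\,t^2\}$;*

*(b) $P_j(t)\ge\pi_j$ if $|t|\ge\sqrt\zeta$;*

*(c) $\zeta^2/(\zeta+\tau_j^2)\le\pi_j\le\zeta^2/\tau_j^2$.*

*Proof.* Rescaling $t$ and $\tau_j$ reduces the claims to $\zeta=1$. Let $t\ge0$, $q=1/\tau_j$ and $a=\sqrt{\pi_j}$, so that $q^2=e^{a^2}-1$. The Cauchy–Schwarz inequality for the exponential series gives $e^{at}-1\le q(e^{t^2}-1)^{1/2}$. Hence

$$e^{at-t^2/2}\le1+q(1-e^{-t^2})^{1/2}\le1+qt,$$

which is the lower bound in (a). For the upper bound use $(1+qt)^2\le(1+q^2)(1+t^2)$ and $\log(1+t^2)\le\min\{t,t^2\}$. Part (b) follows from $(1+q)^2\ge1+q^2$, and (c) from $x/(1+x)\le\log(1+x)\le x$. □

**Lemma 2.2** (Rounding)**.** *Suppose that $\tau_k\le\bar\tau$ and $\|X_k\|_n^2\le a$ for all $k\in N$, where $a\ge1$, and let $0<\vartheta^2<\theta^2/a$. For every $\widehat\beta$ there is a $\beta$ with $\beta_S=\widehat\beta_S$ and*

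$$\|y-X\beta\|_n^2+\vartheta^2\|\beta_N\|_0\le\|y-X\widehat\beta\|_n^2+\sum_{k\in N}P_k(\widehat\beta_k).$$

*The inequality is strict if $\widehat\beta_N\ne0$.*

*Proof.* Put $t_0=\vartheta/\sqrt a$ and $\varphi(t)=\vartheta^2-a(t_0-|t|)_+^2$. For $0<|t|\le t_0$, Lemma 2.1(a) gives $\varphi(t)<2\theta|t|-t^2\le P_k(t)$. Monotonicity of $P_k$ extends $\varphi(t)<P_k(t)$ to all $t\ne0$.

After $P_k$ is replaced by $\varphi$, the objective is concave in $\beta_k$ on $[-t_0,0]$ and on $[0,t_0]$. Treating the coordinates in turn, move each one that lies in such an interval to an endpoint, without increasing the objective. At the resulting point $\varphi(\beta_k)=\vartheta^21\{\beta_k\ne0\}$. □

When $\widehat\Sigma_{SS}\succ0$, let $b^\circ$ be the least-squares fit on $S$, let $r$ be its residual, and put $b_{\min}=\min_S|b_j^\circ|$. Define

$$\iota=\max\{1,\|\widehat\Sigma_{SS}^{-1}\|_\infty,\|\widehat\Sigma_{NS}\widehat\Sigma_{SS}^{-1}\|_\infty\},\qquad\omega=\frac{2\sqrt\zeta}{b_{\min}},\qquad F(\Delta)=\|X\Delta\|_n^2-2\langle r,X\Delta\rangle_n.$$

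None of these quantities depends on the weights.

**Proposition 2.3** (Expansion at the oracle point)**.** *Suppose $64\zeta\iota\le b_{\min}^2$. There is a vector $\check\beta$ with support $S$ for which the following hold, where $w_j=\operatorname{sign}(\check\beta_j)/(\tau_j+|\check\beta_j|)$ and $u=\zeta\widehat\Sigma_{NS}\widehat\Sigma_{SS}^{-1}w$.*

*(a) Both $\|\check\beta_S-b^\circ\|_\infty$ and $\|u\|_\infty$ are at most $2\zeta\iota/b_{\min}$.*

*(b) For every $\beta$, with $\Delta=\beta-\check\beta$,*

$$Q(\beta)-Q(\check\beta)=F(\Delta)-2u^\top\beta_N+\sum_{k\in N}P_k(\beta_k)-\sum_{j\in S}d_j,\tag{4}$$

$$\pi_j1\{\beta_j=0\}-2\omega\Delta_j^2\ \le\ d_j\ \le\ \pi_j1\{|\beta_j|\le\sqrt\zeta\}+2\omega\Delta_j^2.\tag{5}$$

*The same identity holds with any other penalties on $N$ that vanish at zero.*

*(c) If $2\omega\max_S\|X_j\|_n<\lambda_{\min}(\widehat\Sigma_{SS})$, every global minimizer with support $S$ equals $\check\beta$.*

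*Proof.* (a) On the box $\|b-b^\circ\|_\infty\le b_{\min}/2$, the vector $w(b)$ is continuous and bounded in sup norm by $2/b_{\min}$. So $b\mapsto b^\circ-\zeta\widehat\Sigma_{SS}^{-1}w(b)$ maps the box into itself. Brouwer's theorem gives a fixed point $\check\beta_S$, and the bounds follow. Note that $\sqrt\zeta\le\omega|\check\beta_j|$ and $\omega\le1/4$.

(b) We have $y-X\check\beta=r+\zeta X_S\widehat\Sigma_{SS}^{-1}w$. Expanding the square gives (4) with $d_j=d_j(\beta_j)$, where

$$d_j(t)=P_j(\check\beta_j)+2\zeta w_j(t-\check\beta_j)-P_j(t).$$

Put $x=(|t|-|\check\beta_j|)/(\tau_j+|\check\beta_j|)$. Then

$$d_j(t)\le2\zeta\{x-\log(1+x)\}\le\frac{2\zeta x^2}{1+x}\le\frac{2\zeta(t-\check\beta_j)^2}{|\check\beta_j|(\tau_j+|t|)}.\tag{6}$$

This proves the upper bound in (5) for $|t|>\sqrt\zeta$. For $|t|\le\sqrt\zeta$, Lemma 2.1(a) gives $d_j(t)\le P_j(\check\beta_j)\le\pi_j+\omega\check\beta_j^2$, and $\check\beta_j^2\le2(t-\check\beta_j)^2$.

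For the lower bound, Lemma 2.1(b) gives $d_j(0)\ge\pi_j-2\zeta\ge\pi_j-2\omega\check\beta_j^2$. If $t$ has the sign of $\check\beta_j$, then $d_j(t)\ge0$ by concavity. If it has the opposite sign, then $d_j(t)=d_j(-t)-4\zeta|w_jt|\ge-\omega^2(t-\check\beta_j)^2$.

(c) At such a minimizer $\beta$, the second derivative along coordinate $j\in S$ is nonnegative. Thus $\tau_j+|\beta_j|\ge\sqrt\zeta/\|X_j\|_n$, and (6) gives $d_j\le2\omega\|X_j\|_n\Delta_j^2$. Since $X_S^\top r=0$, identity (4) yields $0\ge\|X\Delta\|_n^2-\sum_jd_j$. Hence $\Delta=0$. □

## 3. Tolerance in fixed dimension

**Assumption 3.1.** The dimension $p$ and the vector $\beta^*$ are fixed. The design is deterministic, $\widehat\Sigma\to\Sigma\succ0$, and its rows satisfy $\max_i\|x_i\|^2/n\to0$. The errors are i.i.d. from a fixed law with mean zero and variance $\sigma^2>0$.

This is the setting of GGG. For random weights $\tau_j>0$, put $w_j^*=\operatorname{sign}(\beta_j^*)/(\tau_j+|\beta_j^*|)$ for $j\in S$, and

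$$\Gamma_n=\min_{\emptyset\ne D\subseteq S,\ M\subseteq N}\{R(D,M)+\Pi(M)-\Pi(D)\},\qquad\eta_n=\max_{k\in N}\tau_k\,|\Sigma_{kS}\Sigma_{SS}^{-1}w^*|.$$

**Theorem 3.2** (Exact tolerance for fixed $p$)**.** *Under Assumption 3.1, let $\zeta\to0$ and $\bar\tau=O_p(1)$.*

*(a) Suppose that $n\theta^2\to\infty$ in probability and that, for some $\mu>0$, $\Gamma_n\ge\mu$ and $\eta_n\le1-\mu$ with high probability. Then $Q$ succeeds with high probability, and $\|\widehat\beta-\beta^*\|=O_p(n^{-1/2}+\zeta)$.*

*(b) Suppose that with high probability some global minimizer has support $S$. Then $\Gamma_n\ge-o_p(1)$. If the weights are independent of $\varepsilon$, then also $n\theta^2\to\infty$ in probability and $\eta_n\le1+o_p(1)$.*

*Proof.* All parts of Proposition 2.3 apply with high probability, and

$$\omega=o_p(1),\qquad\check\beta-\beta^*=O_p(n^{-1/2}+\zeta),\qquad u=\zeta\{\Sigma_{NS}\Sigma_{SS}^{-1}w^*+o_p(1)\}.$$

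With $z=X_N^\top r/n$ we have $F(\Delta)=\Delta^\top\widehat\Sigma\Delta-2z^\top\beta_N$. By the Lindeberg theorem, $\sqrt n\,z$ has a nondegenerate normal limit.

*(a) Retention.* Let $\widehat\beta$ be a global minimizer and $\Delta=\widehat\beta-\check\beta$. From $Q(\widehat\beta)\le Q(0)$ we get $\|\widehat\beta\|=O_p(1)$. Put

$$D=\{j\in S:|\widehat\beta_j|\le\sqrt\zeta\},\qquad M=\{k\in N:|\widehat\beta_k|>\sqrt\zeta\}.$$

Then $\Delta$ is within $o_p(1)$ of a vector feasible in (3). By (4), (5) and Lemma 2.1(b),

$$0\ge R(D,M)+\Pi(M)-\Pi(D)-o_p(1).$$

So $D=\emptyset$ with high probability.

*Exclusion.* Let $c=\min\{1,\lambda_{\min}(\Sigma)/3\}$ and $\lambda_k=\inf_{t>0}\{ct^2+P_k(t)\}/(2t)$. Since $D=\emptyset$, (4) and (5) give

$$0\ge c\|\Delta\|^2+2\sum_{k\in N}(\lambda_k-|z_k|-|u_k|)\,|\widehat\beta_k|.$$

Lemma 2.1(a) yields $\lambda_k\ge c\theta$, so $z_k/\lambda_k=o_p(1)$. Next put $t_k=\max\{\tau_k,\sqrt{\zeta/c}\}$. Then $P_k(t)\ge2\zeta t/t_k-\zeta t^2/t_k^2$ for $t>0$, so $\lambda_k\ge\zeta/t_k$. It follows that $|u_k|/\lambda_k\le\eta_n+o_p(1)$. The sum is therefore nonnegative with high probability, and $\widehat\beta=\check\beta$.

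*(b) Necessity.* By Proposition 2.3(c), $\check\beta$ is a global minimizer with high probability. Apply (4) to $\beta^*+\Delta^*$, where $\Delta^*$ attains (3). The lower bound in (5) and Lemma 2.1(a) give $0\le R(D,M)+\Pi(M)-\Pi(D)+o_p(1)$. This is the claim on $\Gamma_n$.

Perturbing only coordinate $k\in N$ of $\check\beta$ gives

$$2t|z_k+u_k|\le\widehat\Sigma_{kk}t^2+P_k(t)\qquad(t>0).$$

Take $t=\sqrt{\pi_k}$ and use Lemma 2.1(a),(c). For a constant $C$, we get $\sqrt n|z_k|\le CY_k$ with high probability, where $Y_k=(1+\tau_k)\sqrt{n\pi_k}$. Independence implies $\mathbb P(Y_k\le K)\,\mathbb P(\sqrt n|z_k|>CK)\to0$ for every $K$. The second factor has a positive limit. So $Y_k\to\infty$, and hence $n\pi_k\to\infty$, in probability.

Letting $t\downarrow0$ instead gives $\tau_k|z_k+u_k|/\zeta\le1$. Since $\tau_k|z_k|/\zeta\le|z_k|/\sqrt{\pi_k}=o_p(1)$, the claim on $\eta_n$ follows. □

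*Remark* 3.3 (What is gained). Part (a) contains Theorem 6.1 of GGG. Their (i) gives $\Pi(S)\to0$, their (ii) gives $\eta_n\to0$, and their (iii) gives $n\theta^2\to\infty$ by Lemma 2.1(c). Each hypothesis is strictly weakened.

- If all prices except that of one relevant input $j$ tend to zero, the boundary is $\zeta\log(1/\tau_j)=\beta_j^{*2}/\{2(\Sigma^{-1})_{jj}\}$. For the design and signal of Experiment E in GGG this equals $1/2$. The switch observed there lies between $0.3$ and $1$.
- The irrelevant weights need not tend to zero.
- Condition (iii) forces $n\zeta\to\infty$, so (i) reaches only weights $e^{-o(n)}$. Theorem 3.2 allows $\zeta=1/n$ when $\bar\tau=o_p(n^{-1/2})$, and then reaches weights $e^{-tn}$.

## 4. The replacement cost under Gaussian design

**Assumption 4.1.** The rows of $X$ are i.i.d. copies of $x\sim N(0,\Sigma)$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$ for a fixed $\kappa$. The errors are as in Assumption 3.1 and independent of $X$. The quantities $p$, $\Sigma$ and $\beta^*$ may vary with $n$, subject to

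$$\log p=o(n),\qquad\|\beta^*\|=O(1),\qquad n\beta_{\min}^2/\log(2s)\to\infty.$$

In particular $s=o(n)$. From now on $\theta$ is deterministic. For a fixed $\mu\in(0,1)$, consider the condition

$$n\theta^2\to\infty,\qquad n\theta^2\ge2(1+\mu)\sigma^2\log p.\tag{7}$$

Put $L=\log(1+p/n)$ and $\nu=n\theta^2/(2L)$. Under (7), $\nu\ge(1+\mu)\sigma^2$. Define

$$\Psi(t)=\min_{\alpha\ge0}\{(\sigma^2+t)e^{-\alpha}+\nu\alpha\}-\sigma^2=\begin{cases}t,&\sigma^2+t\le\nu,\\[2pt]\nu-\sigma^2+\nu\log\dfrac{\sigma^2+t}{\nu},&\sigma^2+t>\nu,\end{cases}$$

and the *replacement cost*

$$V(D)=\min_{M\subseteq N}\big\{\Psi(R(D,M))+|M|\theta^2\big\}.\tag{8}$$

The set $M$ consists of inputs that predict the omitted signal in the population. The function $\Psi$ accounts for further inputs that fit the remainder by chance.

Fix a constant $K$, and call $M\subseteq N$ *admissible* if $|M|\theta^2\le K$. Under (7), admissible sets have size $o(n)$ and number $e^{O(n)}$. Positive constants $c,C$ may depend on $\kappa,\sigma,\mu,K$ and the bound on $\|\beta^*\|$. They do not depend on $n$, on the sets, on the weights, or on the accuracy parameter $\delta$. Since $B_D/\kappa\le R(D,M)\le\kappa B_D$, we have $cB_D\le V(D)\le\kappa B_D$.

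**Lemma 4.2** (Standard events)**.** *Under Assumption 4.1, $\|r\|_n^2\to\sigma^2$ and $\max_k|\|X_k\|_n-1|\to0$ in probability, and $\|b^\circ-\beta_S^*\|_\infty=o_p(\beta_{\min})$. With high probability the eigenvalues of $\widehat\Sigma_{SS}$ lie in $[c,C]$. Under (7) this holds simultaneously for all $\widehat\Sigma_{TT}$ with $T=S\cup M$ and $M$ admissible.*

*Proof.* The nonnegative difference $\|\varepsilon\|_n^2-\|r\|_n^2$ has mean $\sigma^2s/n$. The column norms are controlled by a chi-squared tail bound and a union bound.

Let $\tilde X_j$ be the residual of $X_j$ on the other columns in $S$. Given those columns and $\varepsilon$, it is isotropic Gaussian in dimension $n-s+1$, with variance in $[1/\kappa,1]$. Since $b_j^\circ-\beta_j^*=\tilde X_j^\top\varepsilon/\|\tilde X_j\|^2$, a union bound gives the rate $\sqrt{\log(2s)/n}$.

An $n\times k$ standard Gaussian matrix $Z$ satisfies (Davidson and Szarek, 2001, Theorem II.13)

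$$\mathbb P(\|Z\|>\sqrt n+\sqrt k+t)\le e^{-t^2/2}.\tag{9}$$

For a unit vector $v$, the Chernoff bound gives $\mathbb P(\|Zv\|_n\le t)\le(\sqrt e\,t)^n$. When $k=o(n)$, a net of the sphere with fixed mesh has $e^{o(n)}$ points. So for any $C_1$, the singular values of $Z/\sqrt n$ lie between two positive constants except with probability $e^{-C_1n}$. A union bound over $T$ finishes the proof. □

Fix $D\subseteq S$ and put $A=S\setminus D$. Let $f_M$ be the population residual of $x^\top\beta^*$ on $x_{A\cup M}$, so that $\operatorname{Var}f_M=R(D,M)$. Write

$$U=U(D,M)=B_D+|M|\theta^2.$$

The next lemma shows that the predictive part of any $M$ can be chosen from a short list.

**Lemma 4.3** (Fingerprints)**.** *Let $\delta\in(0,1)$. For each $D$ there is a family $\mathcal F_D$ of subsets of $N$, with $\log|\mathcal F_D|\le\kappa^6\delta^{-4}B_D/\theta^2$, such that every $M\subseteq N$ contains some $J\in\mathcal F_D$ with $\operatorname{Var}(f_J-f_M)\le\delta^2U$.*

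*Proof.* For $D=\emptyset$ take $\mathcal F_D=\{\emptyset\}$. Otherwise put $h=\delta^2/\kappa$ and

$$c_k(J)=\operatorname{Cov}(x_k,f_J),\qquad H(J)=\{k\in N:c_k(J)^2>h\theta^2\}.$$

Since $\sum_kc_k(J)^2\le\kappa\operatorname{Var}f_J\le\kappa^2B_D$, we have $|H(J)|\le\kappa^2B_D/(h\theta^2)$. For $J\subseteq J'$ and $T=A\cup J'$,

$$R(D,J)-R(D,J')=\operatorname{Var}(f_J-f_{J'})=c_T(J)^\top\Sigma_{TT}^{-1}c_T(J).$$

As $c_k(J)=0$ on $A$, this lies between $1/\kappa$ and $\kappa$ times $\sum_{k\in J'}c_k(J)^2$.

Start from $J=\emptyset$. While $\sum_{k\in M\cap H(J)}c_k(J)^2>hB_D$, add $M\cap H(J)$ to $J$. Each round lowers $R(D,J)$ by more than $hB_D/\kappa$, so there are at most $\kappa^2/h$ rounds. On stopping, $\operatorname{Var}(f_J-f_M)\le\kappa h(B_D+|M|\theta^2)=\delta^2U$.

Each round selects a subset of $H(J)$, a set determined by the previous rounds. Encode stopping by the empty subset. As $M$ varies, the logarithm of the number of possible outputs is then at most $\kappa^4B_D/(h^2\theta^2)$. □

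**Lemma 4.4** (Nearly independent inputs)**.** *Let $|T|=o(p)$ and fix $\delta\in(0,1)$. For large $n$ there is a set $I\subseteq T^c$, with $|I|/p$ bounded away from zero, such that on an enlarged probability space*

$$x_I=\sqrt{1-\delta}\,g+g'.$$

*Here $g$ is standard normal and independent of $(g',x_T)$, and $g'$ is centered Gaussian with covariance at most $2\delta\,\mathrm{Id}$.*

*Proof.* Let $\Sigma'=\operatorname{Cov}(x\mid x_T)$. The matrix $\Sigma-\Sigma'$ is positive semidefinite with trace at most $\kappa|T|$. So $\Sigma'_{kk}\ge1-\delta/2$ for all but $o(p)$ indices.

We use the paving theorem (Marcus, Spielman and Srivastava, 2015). It states that for every $h>0$ there is an integer $k(h)$ with the following property. The indices of any symmetric matrix $W$ with zero diagonal split into $k(h)$ sets $I$ with $\|W_{II}\|\le h\|W\|$.

On the good indices, apply it with $h=\delta/(2\kappa)$ to the off-diagonal part of $\Sigma'$ and then to that of $\Sigma$, keeping the largest set each time. This gives $\Sigma'_{II}\succeq(1-\delta)\mathrm{Id}$ and $\Sigma_{II}\preceq(1+\delta)\mathrm{Id}$. The first bound lets us split $\sqrt{1-\delta}\,g$ off the conditional law of $x_I$. The second bounds the covariance of the remainder. □

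Let $\mathrm{RSS}_T$ be the residual sum of squares on $T$, and put

$$E(D,M)=\frac{\mathrm{RSS}_{A\cup M}-\mathrm{RSS}_S}{n}=\min\{F(\Delta):\Delta_D=-b_D^\circ,\ \Delta_{N\setminus M}=0\}.$$

**Proposition 4.5** (Replacement cost)**.** *Under Assumption 4.1 and (7), fix $\delta>0$.*

*(a) With high probability, $E(D,M)+|M|\theta^2\ge V(D)-\delta U$ for all $D\subseteq S$ and all admissible $M$.*

*(b) For any deterministic sequence of nonempty sets $D\subseteq S$, with high probability some $M\subseteq N$ satisfies $|M|\theta^2\le2\kappa B_D$ and $E(D,M)+|M|\theta^2\le V(D)+\delta B_D$.*

*Proof.* It suffices to prove both claims for small $\delta$ with $C\sqrt\delta$ in place of $\delta$. Let $\varepsilon_D$ be the projection of $\varepsilon$ off the columns of $X_A$, and put $\sigma_D=\|\varepsilon_D\|_n$. Since $\|r\|_n\le\sigma_D\le\|\varepsilon\|_n$, we have $\sigma_D\to\sigma$ in probability, uniformly in $D$.

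For a linear form $f$ in $x$ that is uncorrelated with $x_A$, let $\mathbf f$ be its sample vector projected off $X_A$. Given $(X_A,\varepsilon)$, it is isotropic Gaussian in dimension $n'=n-|A|$. So, except with probability $4e^{-nt^2/2}$,

$$|\langle\varepsilon_D,\mathbf f\rangle_n|\le t\sigma_D\operatorname{sd}(f),\qquad\big|\|\mathbf f\|_n-\operatorname{sd}(f)\big|\le(t+o(1))\operatorname{sd}(f).\tag{10}$$

Moreover, for every fixed $a>0$, Lemma 4.3 and $n\theta^2\to\infty$ give, for large $n$,

$$\sum_{D\ne\emptyset}|\mathcal F_D|e^{-anB_D}\le\exp\{se^{-an\beta_{\min}^2/2}\}-1\to0.\tag{11}$$

*(a) Step 1: length of the residual.* The case $U=0$ is trivial. For every other pair fix a set $J$ from Lemma 4.3. Write $R=R(D,J)$, $m=|M|$ and $m'=|M\setminus J|$.

Apply (10) to $f_J$ with $t=\delta\sqrt{B_D}$. The union bound succeeds by (11), and $f_J=0$ when $D=\emptyset$. Apply (10) also to $f_J-f_M$ with $t^2=2U/\sigma^2\le C$. Here the total failure probability is at most

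$$4\big[\exp\{se^{-n\beta_{\min}^2/\sigma^2}+pe^{-n\theta^2/\sigma^2}\}-1\big]\to0.$$

Together these give $|\langle\varepsilon_D,\mathbf f_M\rangle_n|\le C\delta U$ and $\|\mathbf f_M\|_n\ge\sqrt R-C\delta\sqrt U$. Hence, simultaneously for all pairs,

$$\|\varepsilon_D+\mathbf f_M\|_n^2\ge\sigma_D^2+R-C\delta U.\tag{12}$$

*Step 2: the fraction fitted by chance.* Given $X_A$, the projected columns of $X_M$ span a uniformly random $m$-dimensional subspace, independent of $\varepsilon_D+\mathbf f_M$. Therefore

$$\mathrm{RSS}_{A\cup M}=\|\varepsilon_D+\mathbf f_M\|^2e^{-\alpha},\qquad e^{-\alpha}\sim\operatorname{Beta}(a,m/2),\quad a=(n'-m)/2,$$

with $\alpha=0$ if $m=0$. This law is stochastically larger than $\operatorname{Beta}(a,m)$. For $t=(1-\delta)n/2$ and large $n$,

$$\mathbb Ee^{t\alpha}\le\prod_{i=0}^{m-1}\frac{a+i}{a+i-t}\le(2/\delta)^m.$$

So the event $t\alpha>\log\binom p{m'}+\delta nU$ has probability at most $(2/\delta)^m\binom p{m'}^{-1}e^{-\delta nU}$. Given $D$, $J$ and $m$, there are at most $\binom p{m'}$ sets $M$. By (11), the sum over all pairs with $U>0$ is at most

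$$\Big(\sum_D|\mathcal F_D|e^{-\delta nB_D}\Big)\sum_{m\ge0}\big(2\delta^{-1}e^{-\delta n\theta^2}\big)^m-1\to0.$$

Put $\alpha_0=\frac2n\log\binom p{m'}$. By (7) and $\binom p{m'}\le(ep/m')^{m'}$,

$$\alpha_0\le\frac{m'\theta^2}{(1+\mu)\sigma^2},\qquad\alpha_0\le\frac{m'\theta^2}{\nu}+\frac{2m'}n\log\frac{en}{m'}=\frac{m'\theta^2}{\nu}+o(1).\tag{13}$$

Thus $\alpha\le\alpha_0+C\delta U$ for all pairs, with high probability. Combining this with (12) gives

$$E(D,M)\ge(\sigma_D^2+R)e^{-\alpha_0}-\sigma_D^2-C\delta U.$$

*Step 3: conclusion.* Suppose first that $R\le\mu\sigma^2/2$, so that $\sigma_D^2+R\le(1+\mu)\sigma^2$. Using $e^{-\alpha_0}\ge1-\alpha_0$ and the first bound in (13),

$$E(D,M)+m'\theta^2\ge R-C\delta U\ge\Psi(R)-C\delta U.$$

If $R>\mu\sigma^2/2$, then $U\ge c$, so errors of size $o_p(1)$ are absorbed by $\delta U$. The second bound in (13) and the variational form of $\Psi$ then give the same final inequality. Adding $|J|\theta^2$ and using (8) proves (a).

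*(b) Step 1: population proxies.* Let $J$ attain (8) and put $R=R(D,J)$. The nonnegative difference $\sigma_D^2-\|r\|_n^2$ has mean $\sigma^2|D|/n=o(B_D)$. Since $nB_D\to\infty$, (10) gives

$$E(D,J)\le\|\varepsilon_D+\mathbf f_J\|_n^2-\|r\|_n^2=R+o_p(B_D).$$

If $\sigma^2+R\le\nu$, take $M=J$.

*Step 2: encoding the remainder.* Passing to subsequences, we may now assume $\sigma^2+R>\nu$. Then $B_D\ge c$ and $\nu=O(1)$. Consequently $L\to\infty$, $p/n\to\infty$ and $\theta\to0$. Put

$$\alpha=\log\{(\sigma^2+R)/\nu\},\qquad m=\lceil\alpha n/(2L)\rceil,$$

so that $m\theta^2=\nu\alpha+o(1)$ and $m=o(n)$.

Apply Lemma 4.4 to each row with $T=S\cup J$, obtaining $X_I=\sqrt{1-\delta}\,G+G'$. Let $v$ be the sum of $\varepsilon$ and the sample vector of $f_J$. It is independent of $G$, and $\|v\|_n^2=\sigma^2+R+o_p(1)$.

Take $m$ disjoint blocks of $q=\lfloor|I|/n\rfloor$ columns of $G$; note that $\log q\sim L$. Start from the residual $v$. At step $i$, choose the column of block $i$ with the largest squared cosine $\xi_i$ with the current residual, and subtract the projection on that column.

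By rotation invariance the $\xi_i$ are identically distributed. Also $n\xi_1/(2L)\to1$ in probability, because the largest of $q$ squared standard normals is asymptotic to $2\log q$ and the column norms concentrate uniformly. By Markov's inequality, the fraction of steps with $n\xi_i<2(1-\delta)L$ tends to zero. The resulting $m$-sparse coefficient vector $b$ therefore satisfies, with high probability,

$$\|v-Gb\|_n^2=\|v\|_n^2\prod_i(1-\xi_i)\le(\sigma^2+R)e^{-\alpha}+C\delta.$$

The squared lengths of the subtracted projections sum to at most $\|v\|^2$, so $\|b\|\le C$. Inequality (9) and a union bound over $p^m=e^{O(n)}$ supports give $\|G'b\|_n\le C\sqrt\delta$. So $Gb$ can be replaced by $X_Ib/\sqrt{1-\delta}$ at a cost $C\sqrt\delta$. For $M=J\cup\operatorname{supp}b$,

$$E(D,M)+|M|\theta^2\le(\sigma^2+R)e^{-\alpha}-\sigma^2+\nu\alpha+|J|\theta^2+C\sqrt\delta=V(D)+C\sqrt\delta.$$

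Finally $|M|\theta^2\le V(D)+o(1)$. Since $B_D\ge c$, both claims follow. □

## 5. Tolerance in high dimensions

Given deterministic bounds $\underline\tau_j>0$ for $j\in S$ and $\bar\tau>0$, consider the class of weights

$$\mathcal W=\{\tau:\ \tau_j\ge\underline\tau_j\ (j\in S),\quad0\le\tau_k\le\bar\tau\ (k\in N)\}.$$

A zero weight forces its coefficient to vanish. The *corner* of $\mathcal W$ is the vector with $\tau_j=\underline\tau_j$ on $S$ and $\tau_k=\bar\tau$ on $N$. In this section $\Pi(D)=\sum_{j\in D}\pi(\underline\tau_j)$ and $\theta^2=\pi(\bar\tau)$. We require the shrinkage bias to be negligible:

$$\zeta\iota=o_p\big(\beta_{\min}\min\{\beta_{\min},\theta\}\big).\tag{14}$$

Lemma 4.2 gives $\iota=O_p(\sqrt s)$, so it suffices to check (14) with $\sqrt s$ in place of $\iota$. When $s$ and $\beta_S^*$ are fixed, Lemma 2.1(c) shows that (14) says exactly that $\zeta\to0$ and $\bar\tau\to0$.

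**Theorem 5.1** (Exact tolerance region)**.** *Suppose that Assumption 4.1 and (14) hold, and fix $\mu\in(0,1)$.*

*(a) Suppose that (7) holds and*

$$\sum_{j\in D}\zeta\log\big(1+\zeta/\underline\tau_j^2\big)\le(1-\mu)V(D)\qquad\text{for all }D\subseteq S.$$

*Then, with high probability, $Q$ succeeds simultaneously for all $\tau\in\mathcal W$, and $\|\widehat\beta_S-b^\circ\|_\infty\le3\zeta\iota/\beta_{\min}$.*

*(b) Suppose that $\bar\tau^2=o(\zeta)$, that (7) holds, and that $\Pi(D)\ge(1+\mu)V(D)$ for some nonempty $D=D_n$. Then, with high probability, $Q$ fails at the corner of $\mathcal W$.*

*(c) Suppose that $\bar\tau^2=o(\zeta)$, $s=o(p)$ and $n\theta^2\le2(1-\mu)\sigma^2\log p$. Then, with high probability, $Q$ fails at the corner of $\mathcal W$.*

*Proof.* *Events.* We work on an event of high probability that does not depend on $\tau$. All $o(1)$ terms are uniform over $\mathcal W$. By Lemma 4.2 and (14), every part of Proposition 2.3 applies, and

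$$\omega=o(1),\qquad\|u\|_\infty=o(\theta),\qquad\sqrt\zeta+\|\check\beta_S-b^\circ\|_\infty+\|b^\circ-\beta_S^*\|_\infty=o(\beta_{\min}).$$

Choose $K$ so large that $K\ge2\kappa B_S$ and, with high probability, $\|y\|_n^2\le K/2$.

Two bounds are used in (a) and (b). Let $M$ be admissible, let $m=|M|$, and let $\Delta$ be supported in $S\cup M$. The projection of $r$ on the span of $X_{S\cup M}$ has squared $n$-norm $-E(\emptyset,M)$, which is at most $2m\theta^2$ by Proposition 4.5(a). Hence

$$F(\Delta)\ge\tfrac12\|X\Delta\|_n^2-4m\theta^2\ge c\|\Delta\|^2-4m\theta^2.\tag{15}$$

Next, suppose that $\Delta-\Delta'$ is supported in $D\subseteq S$, with entries $o(\beta_{\min})$. Then $X_S^\top r=0$ and Lemma 4.2 give

$$|F(\Delta)-F(\Delta')|\le o(1)\,(\|\Delta\|^2+B_D).\tag{16}$$

*(a) Step 1: a uniform margin.* Replace $\theta^2$ by $(1-h)\theta^2$, where the constant $h\le1/2$ is so small that (7) still holds with $\mu/2$. Mark the corresponding quantities with a tilde. The minimizing $\alpha$ in $\tilde\Psi(t)$ is at most $t/\tilde\nu$, so $\Psi(t)\le\tilde\Psi(t)+2ht$. The set attaining $\tilde V(D)$ has $|M|\theta^2\le2\kappa B_D$. Thus $V(D)\le\tilde V(D)+4h\kappa B_D$. Proposition 4.5(a) at the reduced price now gives

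$$E(D,M)+m\theta^2-\Pi(D)\ge\mu V(D)-4h\kappa B_D+hm\theta^2-\delta U\ge cU\tag{17}$$

for all $D$ and all admissible $M$, once $h$ and then $\delta$ are small enough.

*Step 2: rounding.* Let $\widehat\beta$ be a global minimizer for some $\tau\in\mathcal W$. Round it to $\beta$ by Lemma 2.2, with $\vartheta^2=(1-o(1))\theta^2$. Put

$$M=\operatorname{supp}\beta_N,\qquad D=\{j\in S:|\beta_j|\le\sqrt\zeta\},\qquad\Delta=\beta-\check\beta.$$

Since $m\vartheta^2\le Q(\widehat\beta)\le\|y\|_n^2$, the set $M$ is admissible. Use (4) with the penalty $\vartheta^21\{t\ne0\}$ on $N$, together with (5) and $|u^\top\beta_N|\le\|u\|_\infty\sqrt m\,\|\Delta\|$. Then $Q(\widehat\beta)\le Q(\check\beta)$ implies

$$F(\Delta)+m\theta^2-\Pi(D)\le o(1)\,(\|\Delta\|^2+U).\tag{18}$$

As $\Pi(D)\le\kappa B_D$, (15) and (18) yield $\|\Delta\|^2\le CU$.

*Step 3: identification.* Let $\Delta'$ equal $-b^\circ$ on $D$ and $\Delta$ elsewhere. Then $F(\Delta')\ge E(D,M)$, and (16) applies. So (17) and (18) give $cU\le o(1)U$. Hence $U=0$, and then $\Delta=0$, that is, $\beta=\check\beta$. If $\widehat\beta_N\ne0$, the strict inequality in Lemma 2.2 would give $Q(\check\beta)<Q(\widehat\beta)$. Therefore $\widehat\beta=\check\beta$. The error bound follows from Proposition 2.3(a).

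*(b) An overpriced group.* By Proposition 2.3(c), it suffices to find a point better than $\check\beta$. Note that $\bar\tau^2=o(\zeta)$ implies $\zeta=o(\theta^2)$. Take $M$ from Proposition 4.5(b), and let $\Delta'$ attain $E(D,M)$. By (15), $\|\Delta'\|^2\le CB_D$.

Let $\Delta$ equal $-\check\beta$ on $D$ and $\Delta'$ elsewhere, and put $\beta=\check\beta+\Delta$. By Lemma 2.1(a),

$$\sum_{k\in N}P_k(\beta_k)\le m\theta^2+\sqrt{\zeta m}\,\|\Delta\|=m\theta^2+o(B_D).$$

Likewise $u^\top\beta_N=o(B_D)$. Since $\beta_D=0$, (4), (5) and (16) give

$$Q(\beta)-Q(\check\beta)\le E(D,M)+m\theta^2-\Pi(D)+o(B_D)\le-\mu V(D)+\delta B_D+o(B_D).$$

This is negative for small $\delta$.

*(c) An underpriced irrelevant input.* Apply Lemma 4.4 with $T=S$ and $\delta=\mu/4$, and write $X_I=\sqrt{1-\delta}\,G+G'$. Given $(G',X_S,\varepsilon)$, the variables $z_k=\langle X_k,r\rangle_n$, $k\in I$, are independent and normal, with variance $(1-\delta)\|r\|_n^2/n$. A nonzero mean only lowers the probability of a centered interval. So, with high probability, some $k\in I$ has

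$$z_k^2\ge2(1-2\delta)\sigma^2n^{-1}\log p\ge(1+c)^2\theta^2.$$

Add $\theta\operatorname{sign}(z_k)$ to coordinate $k$ of $\check\beta$. By (4) and Lemma 2.1(a), the objective changes by at most

$$\theta^2-2(1+c)\theta^2+\theta^2+o(\theta^2)<0.$$

Proposition 2.3(c) completes the proof. □

*Remark* 5.2 (Shape of the region). Because (a) is simultaneous over $\mathcal W$, the pilot may depend on the data in any way. If $p=O(n)$, then $\nu\to\infty$, so $\Psi$ is eventually the identity on the relevant range. The region then has the same form as in fixed dimension. If $\Sigma=\mathrm{Id}$, the region is

$$\Pi(D)<\Psi(\|\beta_D^*\|^2)\qquad(\emptyset\ne D\subseteq S).$$

This is the box $\pi(\underline\tau_j)<\beta_j^{*2}$ as long as $\sigma^2+\|\beta^*\|^2\le\nu$. Beyond that point, the total tolerated price grows only logarithmically in the signal energy.

**Example 5.3** (Many small weights)**.** Let $\Sigma=\mathrm{Id}$ and $\sigma=1$, and let $\beta^*$ have a fixed number $s\ge2$ of nonzero entries, all equal to one. Take $\zeta=\sqrt{\log n}/n$ and $\underline\tau_j=e^{-t/\zeta}$, so that each relevant price tends to $2t$. Define $\bar\tau$ by $n\theta^2=5\log n$. Then (ii), (iii), (14) and $\bar\tau^2=o(\zeta)$ all hold.

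For fixed $p$, the critical value of $t$ is $1/2$, whatever $s$ is. For $p=n^2$, condition (7) still holds and $\nu\to5/2$. By concavity of $\Psi$ the binding set is $D=S$, and the critical value is

$$t_s=\frac{3+5\log\{2(1+s)/5\}}{4s}.$$

Thus $t=s^{-1/2}$ leads to failure for every large fixed $s$. Letting $s\to\infty$ slowly enough gives a sequence that satisfies (i), (ii), (iii) and (7), and along which $Q$ fails with high probability.

### 5.1. *Deterministic designs*

The expansion of Section 2 also gives a finite-sample guarantee, with no bound on $\|\beta^*\|$. Let $X$ be deterministic with $\|X_j\|_n\le1$, and let $\varepsilon\sim N(0,\sigma^2\mathrm{Id})$. Put

$$\bar m=\frac{4\zeta}{\theta^2}\sum_{j\in S}\log\Big(1+\frac{2|\beta_j^*|}{\underline\tau_j}\Big),\qquad\phi=\min_{T\supseteq S,\ |T|\le s+\bar m}\lambda_{\min}(\widehat\Sigma_{TT})\le1.$$

**Proposition 5.4** (Finite samples)**.** *There is an absolute constant $c_0>0$ with the following property. Let $\delta\in(0,1)$ and suppose that*

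*(D1) $\sigma^2\log(4p/\delta)\le c_0n\theta^2$ and $\sigma^2\log(4s/\delta)\le c_0n\phi\beta_{\min}^2$;*

*(D2) $\zeta\iota\le c_0\phi^2\beta_{\min}\min\{\beta_{\min},\theta\}$;*

*(D3) $\pi(\underline\tau_j)\le c_0\phi\beta_j^{*2}$ for every $j\in S$.*

*Then, with probability at least $1-\delta$, $Q$ succeeds simultaneously for all $\tau\in\mathcal W$.*

*Proof.* *Events.* A Gaussian union bound gives $\|b^\circ-\beta_S^*\|_\infty\le\beta_{\min}/4$, except with probability $\delta/2$. For $|M|=m$, the projection of $r/\sigma$ on the span of $X_{S\cup M}$ has a chi-squared squared norm with at most $m$ degrees of freedom. Use $\mathbb P(\chi_m^2>2m+3t)\le e^{-t}$ (Laurent and Massart, 2000) with $t=m\log(4p/\delta)$. Except with probability $\delta/3$, the projection of $r$ has squared $n$-norm at most $5c_0m\theta^2$ for all $M$.

For small $c_0$, Proposition 2.3(a),(b) applies. The point $\check\beta$ has the signs of $\beta^*$, and $|\check\beta_j|\ge|\beta_j^*|/2$, $\omega\le3\sqrt{c_0}\,\phi$ and $\|u\|_\infty\le3c_0\phi^2\theta$.

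*Counting.* Round a global minimizer $\widehat\beta$ to $\beta$ with $\vartheta^2=0.9\theta^2$, and let $m=\|\beta_N\|_0$. Comparing with the least-squares fit on $S$ gives $(0.9-5c_0)m\theta^2\le\bar m\theta^2/2$. So $m\le\bar m$, and $\phi\|\Delta\|^2\le\|X\Delta\|_n^2$ for $\Delta=\beta-\check\beta$.

*Identification.* If $j\in S$ and $|\beta_j|\le\sqrt\zeta$, then $|\Delta_j|\ge3|\beta_j^*|/8$. Hence (5) and (D3) give $\sum_jd_j\le C\sqrt{c_0}\,\|X\Delta\|_n^2$ for an absolute constant $C$. Bounding the two linear terms in (4) by Cauchy–Schwarz,

$$0\ge(1-C\sqrt{c_0})\|X\Delta\|_n^2+(0.9-C\sqrt{c_0})m\theta^2.$$

For small $c_0$ this forces $\Delta=0$. Strictness in Lemma 2.2 then gives $\widehat\beta=\check\beta$. □

*Remark* 5.5. Condition (G2) in Theorem 7.4 of GGG requires $s\zeta\log(1+\|\beta^*\|_\infty/\underline\tau)$ to be at most a multiple of $\beta_{\min}^2$. Condition (D3) compares each price with its own signal. For designs on which $\phi$ stays bounded below, the tolerated exponent $\log(1/\underline\tau)$ therefore gains a factor of order $s$.

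## 6. Discussion

**Relation to other estimators.** When $\tau^2\gg\zeta$, the price $\pi(\tau)$ is close to the squared adaptive LASSO threshold $(\zeta/\tau)^2$. When $\tau^2\ll\zeta$, it grows only logarithmically, and the estimator selects like best subset selection with unequal prices. Exponential tolerance comes from this slow growth. Its limit is set by the cheapest substitute for a group of relevant inputs. Correlated inputs provide substitutes in any dimension, and for $p\gg n$ so do inputs unrelated to the response.

**Limitations.** The theorems leave the boundary of the region undecided. The exact high-dimensional result assumes a Gaussian design with bounded spectrum, a bounded signal norm, and the bias condition (14). Its converse concerns the corner of $\mathcal W$ and needs $\bar\tau^2=o(\zeta)$; for larger irrelevant weights only sufficiency is proved. Like the theorem of GGG that they extend, the results describe global minimizers and do not show that a particular algorithm finds them.
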